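\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xf}{\xi_{\rm far}}
\newcommand{\xn}{\xi_{\rm near}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\noindent AMS 90C25, 90C60, 49J52

\begin{center}
{\large\bf NEARLY TIGHT BOUNDS FOR HIGH-ACCURACY CONVEX MINIMIZATION
FROM STEKLOV INTEGRALS AND ARBITRARY LINEAR INFORMATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

The first and second derivatives of a Steklov integral are nonlocal
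linear functionals of the averaged function. The classical lower bounds
of convex optimization assume a local oracle and do not apply to them.
We prove a lower bound for all adaptive randomized methods that evaluate
arbitrary linear functionals exactly. Below $c,C$ are positive absolute
constants. To minimize, with accuracy $\eps\le(2n)^{-C}$, convex
$1$-Lipschitz functions having a minimizer in the unit ball of $\R^n$,
one needs $cn^2\ln(1/\eps)/\ln(2n)$ functionals. For smooth strongly
convex functions with condition number $\kappa\ge C$ one needs
$cnd\ln(1/\eps)/\ln(2d)$ functionals, where $d=\min(n,\sqrt\kappa)$ and
$\eps\le(2d)^{-C}$. Classical gradient-based methods attain both bounds
up to the logarithm in the denominator. For each deterministic method
whose functionals are continuous in the $C^1$ norm we also construct one
strongly convex function with Lipschitz gradient on which the convergence
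is at best linear in the number of functionals.

\section{Introduction}

For a Lipschitz function $f$ and a convex body $D\subset\R^n$ of volume
$|D|$, consider the Steklov integrals
\begin{equation}\label{steklov}
\varphi(x)=\frac1{|D|}\int_D f(x+y)\,dy,\qquad
\psi(x)=\frac1{|D|}\int_D\varphi(x+y)\,dy .
\end{equation}
The function $\psi$ is twice continuously differentiable. In response to
a problem of V.F.~Demyanov, Prudnikov \cite{P1} used limits of the
matrices $\psi''$ over variable shrinking sets to define a
subdifferential of the second order. One reason to look for such matrices
is the hope of a Newton method for nonsmooth functions \cite{MS,P2}.
Superlinear methods exist under structural assumptions on $f$
\cite{LW,GU}, while the generalized Newton method may fail for a function
that only has a Lipschitz gradient \cite{Ku}. We ask what the best
possible method can do if it is given the exact derivatives of
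(\ref{steklov}) for points and bodies of its choice.

Nemirovski and Yudin \cite{NY} showed that minimization of a convex
Lipschitz function to high accuracy takes of order $n\ln(1/\eps)$ calls
of a {\em local} oracle, whose answer depends only on the germ of $f$ at
a point; see also \cite{BGP}. Locality matters here. For
$n^{-3/4}\ll\eps\ll n^{-1/4}$, averaged gradients need fewer calls than
any local oracle \cite{DBW}, and averaging also underlies the parallel
method of \cite{BJ}.

Less is known when one counts the real numbers obtained by a method.
Protasov \cite{Pr} minimized convex functions with a nearly quadratic in
$n$ number of function values, and Kerger \cite{Ke} gave a nearly
quadratic lower bound for this kind of information. For general linear
information, Sikorski \cite{Si} proved that bisection is optimal for
finding a zero of a smooth function that changes sign on a segment. The
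functions of that class need not be monotone, so the result does not
cover convex minimization. For linear systems, the comparison of Krylov
information with other linear information goes back to \cite{TW}. Lower
bounds are known for matrix-vector products \cite{Ne,BHSW}, and for the
number of rounds of general linear measurements in matrix recovery
\cite{KW}.

In this paper all linear functionals of $f$ are admitted. Theorem
\ref{main} shows that, for $\eps$ below a fixed negative power of $2n$,
no randomized method on the convex Lipschitz class improves on the
$O(n^2\ln(1/\eps))$ numbers used by the center of gravity method by more
than a factor $O(\ln(2n))$. It gives the corresponding statement for
smooth strongly convex functions with condition number above an absolute
constant. Theorem \ref{single} excludes superlinear convergence, in the
number of functionals, of deterministic methods with $C^1$-continuous
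functionals. We do not know whether the logarithmic gap can be closed.

There are two difficulties. The first is present already for quadratic
functions. A proposed minimizer can be checked with $n$ functionals, and
we must show that finding it takes of order $n^2$. As in \cite{BHSW} we
use Wishart matrices, but general functionals destroy the rotational
invariance used there. We replace it by an integration by parts over the
set of matrices compatible with the answers. The second difficulty is the
factor $\ln(1/\eps)$. As in \cite{NY}, we put a small copy of the problem
at the minimizer. A nonlocal functional could detect where the copy lies,
so the copy has to be concealed.

\section{Linear information and quadratic functions}

The letters $c,C$ denote positive absolute constants, which may change
from line to line. Balls $B(y,r)$ are closed, and $B=B(0,1)$. For
matrices, $\|\cdot\|$ is the operator norm, and orthogonality refers to
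the scalar product $\tr(AA')$.

\begin{defi}
A query is a real linear functional of the unknown function or matrix,
and the answer is its exact value. A deterministic method chooses its
queries and outputs as functions of the earlier answers. A randomized
method also uses an independent random seed.
\end{defi}

Computation is free. We assume that the choices are defined for all
sequences of answers, and that they are measurable after the queries are
restricted to any finite-dimensional space.

Fix an integer $1\le k\le n$. Divide the coordinates into blocks of sizes
$k_i\in[k,2k)$, and let $\Sy$ be the space of symmetric block diagonal
matrices $A=\bigoplus A_i$. Then $\dim\Sy\ge nk/2$. Let $\Pp_0$ be the
probability on the pairs $(A,b)\in\Sy\times\R^n$, $A>0$, with density
proportional to $e^{-U}$, where
$$
U=\tr A+(A^{-1}b,b).
$$
Put $z=A^{-1}b$. The blocks are independent, and $2A_i$ is a standard
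Wishart matrix with $k_i+2$ degrees of freedom. Given $A$, the vector $z$
is centered Gaussian with covariance $A^{-1}/2$. Each diagonal entry of
$(2A_i)^{-1}$ has the law $1/\chi^2_3$ \cite[Section 3.2]{Mu}, whose
moment of order $5/4$ is finite. Together with the usual bound for the
norm of a Gaussian matrix \cite{Ve}, this gives
\begin{equation}\label{mom}
\E_0\|A_i\|\le Ck,\qquad \E_0\|A_i^{-1}\|^{5/4}\le Ck^{5/4},\qquad
\E_0|z_s|^{5/2}\le C\quad(1\le s\le n).
\end{equation}

We cut off the badly conditioned blocks. Put
$\lambda(t)=\min(1,(2-t)_+)$ and
$$
\pi_i=\lambda\Big(\frac{\|A_i\|}{R_1k}\Big)
\lambda\Big(\frac{\|A_i^{-1}\|}{R_2k}\Big),\qquad
\pi=\prod_i\pi_i,\qquad d\Pp=\frac{\pi\,d\Pp_0}{\E_0\pi}.
$$
For large constants $R_1,R_2$ we have $\E_0\pi_i\ge1/2$. Then
$\Pp\le2^n\Pp_0$, and the law of one block under $\Pp$ is at most twice
its law under $\Pp_0$. For $R_3\ge1$ introduce the event
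$$
G_0=\Big\{\pi>0,\ \sum_s|z_s|^{5/2}\le R_3n\Big\}.
$$
On $G_0$ we have $\|A\|\le2R_1k$, $\|A^{-1}\|\le2R_2k$ and
$\|z\|^2\le R_3n$.

\begin{lem}\label{parts}
There are absolute constants $R_1,R_2,R_3\ge1$ and $\theta\in(0,1/4)$
with the following property. Let a deterministic method know $b$ and make
at most $nk/8$ queries about $A\in\Sy$. Suppose that $b$ and the answers
determine a subspace $V\subset\R^n$ and the restriction of $A$ to $V$.
Then
$$
\Pp\big(G_0,\ \dist(z,V)\ge\theta\sqrt n\big)\ge2\theta .
$$
\end{lem}
{\bf Proof.} Let $E\subset\Sy$ be the affine subspace of the matrices
that give the same answers. Then $\dim E\ge3nk/8$. Apply Fubini's theorem
to one query after another. It shows that, given $b$ and the answers, $A$
has a density on $E$ proportional to $\pi e^{-U}$. Let $\bar A\in E$ be
the conditional mean.

This density is Lipschitz and has compact support. Hence the divergence
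of the field $\pi e^{-U}(A-\bar A)$ has integral zero over $E$. The
derivative of $U$ in a direction $\Delta$ is $\tr\Delta-(\Delta z,z)$,
and $\tr(A-\bar A)$ has conditional mean zero. We obtain
\begin{equation}\label{ident}
\E\dim E=\E\big((\bar A-A)z,z\big)-\E\frac{\pi'(A;A-\bar A)}{\pi(A)} .
\end{equation}

Let us estimate the last term. Where $\pi_i>0$ we have
$|\pi_i'(A_i;\Delta)|\le\Lambda_i\|\Delta\|$, with
$$
\Lambda_i=(R_1k)^{-1}{\bf 1}\{\|A_i\|\ge R_1k\}
+4R_2k\,{\bf 1}\{\|A_i^{-1}\|\ge R_2k\}.
$$
Also $\|A_i-\bar A_i\|\le2R_1k$ and
$\E(\Lambda_i/\pi_i)\le2\E_0\Lambda_i$. By (\ref{mom}) and Markov's
inequality, the term is in absolute value at most
$$
4R_1k\sum_i\E_0\Lambda_i\le
C\,\frac nk\Big(\frac1{R_1}+\frac{R_1k^2}{R_2^{1/4}}\Big).
$$
Choose first $R_1$ and then $R_2$ so that this is at most $nk/8$.

Let $w$ be the projection of $z$ on $V^\perp$. The symmetric matrix
$\bar A-A$ vanishes on $V$, so
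$$
((\bar A-A)z,z)=((\bar A-A)w,w)\le2R_1k\|w\|^2 .
$$
Now (\ref{ident}) gives $\E\|w\|^2\ge n/(8R_1)$, while (\ref{mom}) gives
$\E\|w\|^{5/2}\le Cn^{5/4}$. By H\"older's inequality,
$\|w\|^2\ge n/(16R_1)$ with probability at least $c$. It remains to
choose $R_3$ so that $\Pp(G_0)\ge1-c/2$. $\Box$

\medskip
The next lemma shows that the solution stays uncertain in a fixed
proportion of all directions.

\begin{lem}\label{spread}
There are absolute constants $\gamma\ge1$ and $c_0>0$ with the following
property. Let $K\ge1$ and $t=c_0k^{-3}K^{-\gamma/n}$. Let a deterministic
method know $b$ and make $N\le nk/72$ queries about $A\in\Sy$.

{\rm(i)} If it outputs at most $K$ points, then with $\Pp$-probability at
least $\theta$ the event $G_0$ holds and $z$ is farther than $t\sqrt n$
from each of them.

{\rm(ii)} For some $b$ and some sequence of answers, the solutions $z$ of
the compatible pairs $(A,b)\in G_0$ cannot be covered by $K$ balls of
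radius $t\sqrt n$.
\end{lem}
{\bf Proof.} Identify the queries with elements of $\Sy$. Let
$M_1,M_2,\dots$ be an orthonormal basis of their span, and let $W$ be its
orthogonal complement. The block diagonal matrix $R=\sum M_s^2$ has trace
at most $N$. Let $V$ be the span of its eigenvectors with eigenvalues
greater than $k/4$. Then $\dim V\le4N/k$, and $V$ has a basis of vectors
lying in single blocks. So $8N$ additional queries would determine $A$ on
$V$. By Lemma \ref{parts} the event
$$
G=G_0\cap\{\dist(z,V)\ge\theta\sqrt n\}
$$
satisfies $\Pp(G)\ge2\theta$.

Fix $b$, the original $N$ answers, and a ball of radius $t\sqrt n$. Let
$Z$ be the set of compatible $A$ for which $G$ holds and $z$ lies in this
ball. We estimate the conditional $\Pp_0$-probability of $Z$. We may
assume that $Z$ is not empty. Let $y$ be the solution for one of its
elements. Then
\begin{equation}\label{resid}
\|Ay-b\|=\|A(y-z)\|\le4R_1kt\sqrt n\qquad(A\in Z).
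\end{equation}

Let $\sigma_1,\dots,\sigma_n$ be the singular values of the map
$\Delta\mapsto\Delta y$ from $W$ to $\R^n$. The sum of the squares of the
elements of an orthonormal basis of $\Sy$ is
$J=\bigoplus\frac{k_i+1}2I$. The matrix $J-R$ is nonnegative, preserves
$V$, and is at least $k/4$ on $V^\perp$. Hence
$$
\sum\sigma_s^2=((J-R)y,y)\ge\theta^2nk/4 .
$$
On the $i$-th block of $\Sy$ the same map has rank at most $k_i$ and norm
at most $\|y^{(i)}\|$, where $y^{(i)}$ is the corresponding part of $y$.
Restriction to $W$ does not increase singular values. Therefore
$$
\sum\sigma_s^{5/2}\le\sum_ik_i\|y^{(i)}\|^{5/2}\le(2k)^{5/4}R_3n .
$$
By H\"older's inequality there are $j\ge n/\gamma$ singular values that
are at least $c$, with an absolute constant $\gamma$. Let
$W_0\subset W$ be the corresponding $j$-dimensional subspace.

Consider the $\Delta\in W_0$ whose coordinates in the standard
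orthonormal basis of $\Sy$ are at most $(8R_2k^2)^{-1}$ in absolute
value. Vaaler's theorem \cite{Va} says that every central section of a
cube of side one has volume at least one. Thus the vectors $\Delta y$
fill a set of $j$-dimensional volume at least $(ck^{-2})^j$. A
$j$-dimensional ball of radius $\sqrt n$ has volume at most $C^j$. Taking
a maximal separated set, we find at least $(Ck^3t)^{-j}$ such matrices
$\Delta$ with the vectors $\Delta y$ at mutual distances greater than
$8R_1kt\sqrt n$. By (\ref{resid}), the sets $Z+\Delta$ are disjoint. All
of them are compatible with the answers.

For $A\in Z$ we have $\|A^{-1}\|\|\Delta\|\le1/2$. So $A+\Delta>0$, the
vector $\tilde z=(A+\Delta)^{-1}b$ has norm at most $2\|z\|$, and
$$
U(A+\Delta)-U(A)=\tr\Delta-(\Delta z,\tilde z)\le Cn .
$$
Each translate therefore has conditional probability at least $e^{-Cn}$
times that of $Z$. It follows that the conditional probability of $Z$ is
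at most $(C_1k^3t)^j$ for an absolute constant $C_1$. Choose $c_0$ with
$(C_1c_0)^{1/\gamma}=\theta/2$. Then this bound is at most
$(\theta/2)^n/K$.

Summation over $K$ balls and the inequality $\Pp\le2^n\Pp_0$ prove (i).
Since $\Pp_0(G)\ge2^{1-n}\theta>(\theta/2)^n$, there are $b$ and answers
for which $G$ has conditional $\Pp_0$-probability greater than
$(\theta/2)^n$. This proves (ii). $\Box$

\begin{cor}
Let $\kappa\ge C$. Suppose that a randomized method knows $b$, makes at
most $N$ queries about $A$, and finds $x$ with
$\|x-A^{-1}b\|\le c\|A^{-1}b\|$ with probability at least $2/3$, for
every $b$ and every symmetric $A$ with $\kappa^{-1}I\le A\le I$. Then
$N\ge cn\min(n,\sqrt\kappa)$.
\end{cor}
{\bf Proof.} Take the largest $k\le n$ with $4R_1R_2k^2\le\kappa$, and
apply the method to $(A,b)/(2R_1k)$. Repeat it a constant number $K$ of
times, where $3^{-K}<\theta$. Fix the seeds so that all runs fail with
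$\Pp$-probability less than $\theta$. If $k\ge16K$ and $KN\le nk/16$,
query $Ax$ for each output $x$. Lemma \ref{parts}, applied to the span of
the outputs, gives a contradiction for small $c$. If $k<16K$, then $t$ is
bounded below by a constant, and Lemma \ref{spread}(i) gives $KN>nk/72$.
$\Box$

\medskip
This bound is attained up to a constant by the Chebyshev iteration or by
reading all entries of $A$.

\section{The construction of the hard functions}

Put
$$
\nu=2k,\qquad m=\lfloor nk/72\rfloor+1,\qquad \mu=(4R_1R_2k^2)^{-1},
\qquad q(x)=\|x\|^2/2 .
$$
For a function $u$ write $u_{y,\delta}(x)=\delta^2u((x-y)/\delta)$. This
rescaling preserves bounds on the second derivative. For a given $a>0$,
call $\frac12(Ax,x)-(p,x)$ an {\em admissible} quadratic function if
$\mu I\le A\le I$ and $\|p\|\le a$. We first join two such functions by a
formula that is affine in both.

\begin{lem}\label{glue}
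There are an absolute constant $L\ge1$, a number $a=c\mu\le1/8$, and
$C^\infty$ functions $\omega,\chi$ vanishing outside $B$, with partial
derivatives up to the third order bounded by $\nu^C$, such that the
following holds. For admissible $P,Q$ the function
$F=P+\omega+\chi\cdot(Q-P)$ equals $Q+{\rm const}$ on $aB$, and
$\frac\mu2I\le F''\le LI$ everywhere.
\end{lem}
{\bf Proof.} Let $\chi$ be a fixed smooth function of $\|x\|/a$, equal to
$1$ for $\|x\|\le2a$ and to $0$ for $\|x\|\ge3a$. In the layer between
these spheres $\|(\chi(Q-P))''\|\le L_1$ for an absolute constant $L_1$.

For $a=c\mu$ with small $c$ there is a smooth function $w\ge0$ that
vanishes outside $[a,1]$, equals $L_1t$ on $[2a,3a]$, and satisfies
$-\mu/2\le w'\le3L_1$ and $|w''|\le C/a$. Put
$\omega(x)=-\int_{\|x\|}^\infty w(t)\,dt$. The eigenvalues of
$\omega''$ are $w'(t)$ and $w(t)/t$, where $t=\|x\|$. They lie in
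$[-\mu/2,3L_1]$, and they equal $L_1$ in the layer. The lemma follows
with $L=1+3L_1$. $\Box$

\medskip
Let $X$ be the space of functions with Lipschitz gradient that vanish
outside $B$, with the norm $\|g\|_X={\rm ess\,sup}\,\|g''\|$. For
$0\le t\le\mu/4$ put
$$
\K_t=\{g\in X:\ (\mu/2-t)I\le(q+g)''\le(L+t)I\ \mbox{ a.e.}\}.
$$
For $g\in\K_t$ the minimizer of $q+g$ lies in the interior of $B$. We
denote it by $z(g)$.

To a pair $(A,b)$ we assign the function
\begin{equation}\label{base}
g^{A,b}=\omega+\chi\cdot(Q-q),\qquad
Q(x)=\frac{\frac12(Ax,x)-s_0(b,x)}{2R_1k},\qquad
s_0=\frac a{2\sqrt{R_3n}} .
\end{equation}
It is affine in $(A,b)$. Thus, when $b$ is known, a query about $g^{A,b}$
is a query about $A$. On $G_0$ the function $Q$ is admissible,
$g^{A,b}\in\K_0$, and $z(g^{A,b})=s_0z\in\frac a2B$.

Next we describe how to insert one problem into another. Suppose that
$q+g$ is quadratic on $B(z(g),2\delta)$, with Hessian between $\mu I$ and
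$I$, and let $\|y-z(g)\|\le a\delta$. On $B(y,\delta)$ we have
$q+g=P_{y,\delta}+{\rm const}$ with an admissible $P$. For $h\in X$ put
\begin{equation}\label{insert}
v=\big(\omega+\chi\cdot(q-P)\big)_{y,\delta}+h_{y,a\delta}.
\end{equation}
This function is affine in $h$ and vanishes outside $B(y,\delta)$. By
Lemma \ref{glue},
\begin{equation}\label{core}
q+g+v=(q+h)_{y,a\delta}+{\rm const}\quad\mbox{on }B(y,a\delta),
\end{equation}
and on the rest of $B(y,\delta)$ the Hessian of $q+g+v$ lies between
$\frac\mu2I$ and $LI$.

We shall conceal $v$ by Gaussian noise. The entropy computation in the
next lemma is usual in adaptive sensing; compare \cite{ACD}. In an
expression such as $\E\ell(v)^2$ the functional $\ell$ is always regarded
as fixed.

\begin{lem}\label{hide}
Let $\xi$ be a centered Gaussian vector in a finite-dimensional space,
and let $v$ be an independent square integrable random vector. Let a
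deterministic method make at most $N$ queries. Suppose that, for any
answers, every $\ell$ in the span of its queries satisfies
$\E\ell(v)^2\le\alpha\,\E\ell(\xi)^2$.

Then there is a linear map $\Pi$, determined by the run of the method on
$\xi$, such that the runs on $\xi$ and on $\xi+\Pi v$ coincide almost
surely. The laws of $(v,\xi+v)$ and $(v,\xi+\Pi v)$ differ by at most
$\sqrt{N\alpha}$ in total variation.
\end{lem}
{\bf Proof.} Work in the span of the supports of $\xi$ and $v$. A
combination of queries with $\E\ell(\xi)^2=0$ vanishes there. We may
therefore omit redundant queries and successively orthonormalize the
others, $\ell_1,\ell_2,\dots$, for the form $\E\ell(\xi)^2$. Put
$$
e_s=\E[\ell_s(\xi)\xi],\qquad \Pi u=u-\sum_s\ell_s(u)e_s .
$$
Every $\ell_s$ vanishes on the image of $\Pi$, which proves the first
assertion.

Fix $v$. Given the earlier answers, the answer $y_s$ has the law $N(0,1)$
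on the input $\xi$, and $N(\ell_s(v),1)$ on the input $\xi+v$. Given all
answers in their respective runs, both $\xi+\Pi v$ and $\xi+v$ have the
law of $\sum y_se_s+\Pi v+\Pi\xi'$, where $\xi'$ is an independent copy
of $\xi$. So it suffices to compare the two laws of the answers. Their
relative entropy is the mean of $\frac12\sum\ell_s(v)^2$ over the run on
$\xi$. That run does not depend on $v$, so the average of the entropy
over $v$ is at most $N\alpha/2$. Pinsker's and Jensen's inequalities
finish the proof. $\Box$

\begin{defi}
A search with $K$ marks is a randomized method that may mark points of
$\R^n$ after any number of answers, zero included, and marks at most $K$
points in all. Given a target point and a radius $r$, its time $T$ is the
least number of answers after which a point within distance
$rK^{-\gamma/n}$ of the target has been marked. If there is no such
number, then $T=\infty$.
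\end{defi}

Put $\beta_j=\theta2^{-j}/12$ and $\theta_j=\theta(1+2^{-j})/2$, so that
$\theta_{j+1}=\theta_j-3\beta_j$. In the following construction the
number of nested problems doubles at each step. This makes the losses
caused by the noise summable.

\begin{thm}\label{random}
For every $j\ge0$ there are a number $r_j\ge\nu^{-C2^j}$ and a random
function $g_j$, with values in a finite-dimensional space of $C^\infty$
functions, that have the following properties.

{\rm(a)} $g_j\in\K_t$ with $t=\frac\mu4(1-2^{-j})$. The ball
$B(z(g_j),r_j)$ lies in $\frac12B$, and on it $q+g_j$ is quadratic with
Hessian between $\mu I$ and $I$.

{\rm(b)} $\E|g_j'''(x)|^2\le r_j^{-4n}$ for all $x$, where $|\cdot|$ is
the Euclidean norm of the tensor.

{\rm(c)} $\Pp(\|z(g_j)-y\|\le tr_j)\le\beta_jt^n$ for all $y$ and
$0<t\le1$.

{\rm(d)} For every $K\ge1$ and every search with $K$ marks, applied to
$g_j$ with target $z(g_j)$ and radius $r_j$,
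$$
\E\min(T,2^jm)\ge\theta_j2^jm .
$$
\end{thm}
{\bf Proof.} Let $g_0=g^{A,b}$, where $(A,b)$ has the law $\Pp$ of
Section 2 conditioned on $G_0$. Let $r_0=\nu^{-C}$ with a large $C$, so
that in particular
\begin{equation}\label{r0}
r_0\le\min\big(a/2,\ c_0k^{-3}s_0\sqrt n\big).
\end{equation}
Lemma \ref{glue} gives (a) and (b). Before the conditioning on $G_0$, the
density of $z$ given $A$ is at most $(R_1k)^{n/2}$. A ball of radius
$tr_0/s_0$ has volume at most $(Ctr_0/a)^n$, and (c) follows. Lemma
\ref{spread}(i), applied for each seed, gives $\Pp(T\ge m)\ge\theta$.
This proves (d).

Suppose that $g_j$ has been constructed. Write $r=r_j$, $\beta=\beta_j$,
$N=2^jm$, and put
$$
\delta=r\nu^{-H(j+1)},\qquad r_{j+1}=a\delta r .
$$
Here $H$ is a large absolute constant. Until it is fixed, the constants
$C$ do not depend on it. Dividing the recursion for $\ln(1/r_j)$ by
$2^{j+1}$ and summing, we get for all $j$
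\begin{equation}\label{rj}
\ln(1/r_j)\le CH2^j\ln\nu .
\end{equation}

{\em Step 1. The definition of $g_{j+1}$.} Let $Y$ be a maximal
$a\delta$-separated subset of $\frac12B$. A ball of radius $3\delta$
contains at most $M=(7/a)^n\le\nu^{Cn}$ points of $Y$. Take independent
copies $g,h$ of $g_j$. Let $y_*$ be a point of $Y$ nearest to $z(g)$, and
define $v$ by (\ref{insert}) with $y=y_*$.

Let $\zeta$ be a centered Gaussian function such that, for all linear
$\ell$,
$$
\E\ell(\zeta)^2=\ell(\omega)^2+\sum_s\ell(\chi x_s)^2
+\sum_{s,t}\ell(\chi x_sx_t)^2+\E\ell(h_{0,a})^2 .
$$
It exists because all functions on the right lie in one
finite-dimensional space and $h$ is bounded. For $y\in Y$ let $\xi_y$
have the law of $\sigma\zeta_{y,\delta}$, where $\sigma\le1$ is chosen
below. We take the $\xi_y$ independent of each other and of $g,h$. Write
$$
\xi=\sum_{y\in Y}\xi_y=\xn+\xf ,
$$
where $\xn$ is the sum over the {\em near} points, those with
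$\|y-z(g)\|\le3\delta$. The function $\xf$ vanishes on $B(y_*,\delta)$.

The coefficients of $\omega+\chi(q-P)$ with respect to $\omega$,
$\chi x_s$, $\chi x_sx_t$ have sum of squares at most $2+n/4$. Hence,
conditionally on $g$,
\begin{equation}\label{dom}
\E\ell(v)^2\le5n\sigma^{-2}\E\ell(\xi_{y_*})^2
\le5n\sigma^{-2}\E\ell(\xn)^2 .
\end{equation}

We use Dudley's inequality \cite{Ve} in the following form. A smooth
centered Gaussian field $u$ on $B$ with $\E u(x)^2\le1$ and
$\E\|u'(x)\|^2\le\Lambda^2$ satisfies
$\E\sup|u|\le C\sqrt{n\ln(2+\Lambda)}$. By (a) and (b), conditionally on
$g$, each entry of $\xf''(x)$ has variance at most $\sigma^2\nu^{Cn}$,
and its gradient has mean square at most
$\sigma^2\nu^{Cn}\delta^{-2}r^{-4n}$. With (\ref{rj}) we obtain
$$
\E\|\xf\|_X\le\sigma\nu^{Cn}H2^j .
$$
Choose $\sigma=\nu^{-C_2n}H^{-1}8^{-j}$ with a large absolute constant
$C_2$. Then the event $\Omega=\{\|\xf\|_X\le\mu2^{-j-3}\}$ has
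probability at least $1-\beta$. Define
$$
g_{j+1}=g+v+{\bf 1}_\Omega\,\xf .
$$

{\em Step 2. Properties {\rm(a)--(c)}.} Outside $B(y_*,\delta)$ the
Hessian has changed by at most $\mu2^{-j-3}$. Inside this ball we use
(\ref{core}) and the sentence after it. This gives (a), together with
$$
z(g_{j+1})=z_+:=y_*+a\delta z(h).
$$
The root mean square of $|g_{j+1}'''(x)|$ is at most
$\nu^{Cn}\delta^{-1}r^{-2n}$. For large $H$ this does not exceed
$r_{j+1}^{-2n}$, so (b) holds. The event $\|z_+-y\|\le tr_{j+1}$ implies
$\|z(g)-y\|\le r$, and for a given $g$ it confines $z(h)$ to a ball of
radius $tr$. Its probability is therefore at most
$\beta^2t^n\le\beta_{j+1}t^n$, which is (c).

{\em Step 3. The time spent on $g$.} Fix a search with $K$ marks. Call
$y\in Y$ {\em heavy} for a set of queries if
$$
\E\ell(\xi_y)^2>\eta\,\E\ell(\xi)^2,\qquad
\eta=\frac{\beta^2\sigma^2}{10nMN},
$$
for some $\ell$ in their span. A heavy point stays heavy when queries are
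added. For $N$ queries there are at most $K_0=\lceil N/\eta\rceil$ heavy
points. Indeed, take a basis $\ell_s$ of the span, modulo the functionals
of variance zero, that is orthonormal for $\E\ell(\xi)^2$. A heavy point
has $\sum_s\E\ell_s(\xi_y)^2>\eta$, and these sums add up over $Y$ to at
most $N$.

We have $K_0\le\nu^{Cn}H^22^{10j}$, so
$3K_0^{\gamma/n}\le\nu^{C(j+1)}H^{2\gamma}$. We now fix $H$, independently
of $n,k,j$, so large that
\begin{equation}\label{fit}
3\delta\le rK_0^{-\gamma/n}.
\end{equation}

Stop the search just before the first query that would make a near point
heavy, or after $N$ answers if this comes first. Let $\tau$ be the number
of answers received. Condition on $g$ and on the seed. Since
$M\eta\le1/2$, every $\ell$ in the span of the answered queries satisfies
$\E\ell(\xn)^2\le2M\eta\,\E\ell(\xf)^2$. By (\ref{dom}), Lemma \ref{hide}
applies to the stopped search with the Gaussian vector $\xf$ and
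$\alpha=\beta^2/N$. As the second vector we may take either $\xn$ or $v$.

Consider first the input $g+\xi$. It defines a search for $z(g)$ with
$K_0$ marks. This search draws $\xi$ itself, and before each of its first
$N$ queries it marks the points which that query makes heavy. By
(\ref{fit}), its time, truncated at $N$, is at most $\tau$. So (d) for
$g_j$ gives $\E\tau\ge\theta_jN$ on this input. Lemma \ref{hide} for
$\xn$ then yields
\begin{equation}\label{tau}
\E\tau\ge(\theta_j-\beta)N\qquad\mbox{on the input }g+\xf .
\end{equation}

{\em Step 4. The time spent on $h$.} Let $\Pi$ be the map given by Lemma
\ref{hide} for $v$. Run the whole search on the input
\begin{equation}\label{sim}
g+\xf+\Pi v,
\end{equation}
and let $T$ be its time for the target $z_+$ and the radius $r_{j+1}$.
The first $\tau$ answers are those for $g+\xf$, so they can be produced
without querying $h$. The function (\ref{sim}) is affine in $h$, so each
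later query costs one query about $h$. Transform the marks by
$y\mapsto(y-y_*)/(a\delta)$. We obtain a search for $z(h)$ with $K$
marks, whose seed includes $g$ and $\xi$. Its time $T'$ for the radius
$r$ satisfies $\E\min(T',N)\ge\theta_jN$ by (d).

The marks made after at most $\tau$ answers do not depend on $h$. By (c),
the probability that one of them succeeds is at most
$K\beta K^{-\gamma}\le\beta$. In that case $T'=0$, and otherwise
$T=\tau+T'$. Together with (\ref{tau}) this gives
$$
\E\min(T,2N)\ge\E\tau+\E\min(T',N)-\beta N\ge(\theta_j-\beta)\,2N .
$$
Replace (\ref{sim}) first by $g+\xf+v$, using Lemma \ref{hide}, and then
by $g_{j+1}$. Each replacement changes the joint law of the input and the
target by at most $\beta$ in total variation. Thus for $g_{j+1}$ we have
$\E\min(T,2N)\ge(\theta_j-3\beta)2N$, which is (d). The bound for $r_j$
is (\ref{rj}). $\Box$

\section{The lower bounds}

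We consider two classes of functions on $\R^n$ that have a minimizer in
$B$.
\begin{enumerate}
\item $F_n$ consists of the convex $1$-Lipschitz functions. For this
class put $d=n$.
\item $S_{n,\kappa}$ consists of the functions for which $f-q/\kappa$ and
$q-f$ are convex. For this class put $d=\min(n,\sqrt\kappa)$.
\end{enumerate}
Introduce the absolute constant $\kappa_0=16(L+1)R_1R_2$.

To each $g\in\K_{\mu/4}$ we assign a function $f_g$ of the class. For
$S_{n,\kappa}$ with $\kappa\ge\kappa_0$, take the largest $k\le n$ with
$\kappa_0k^2\le\kappa$, and put $f_g=(q+g)/(L+1)$. For $F_n$, take $k=n$
and fix a smooth convex $3$-Lipschitz function $\tilde q$ equal to $q$ on
$2B$. Put $f_g=(\tilde q+g)/3$. This function is convex, and it is
$1$-Lipschitz because its slopes are bounded by its slopes outside $B$.
In both cases $cd\le k\le d$, a query about $f_g$ is a query about $g$,
and
\begin{equation}\label{gap}
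f_g(x)-\min f_g\ge c\mu\min(1,\|x-z(g)\|)^2 .
\end{equation}

\begin{thm}\label{main}
Let $n\ge1$, and let the class be $F_n$ or $S_{n,\kappa}$ with
$\kappa\ge\kappa_0$. Let $N(\eps)$ be the least $N$ for which some
randomized method, using at most $N$ arbitrary linear queries, finds for
every $f$ of the class a point $x$ with $f(x)-\min f\le\eps$ with
probability at least $2/3$. Then for $0<\eps\le(2d)^{-C}$
$$
c\,\frac{nd}{\ln(2d)}\,\ln\frac1\eps\ \le\ N(\eps)\ \le\
C\,nd\,\ln\frac1\eps .
$$
\end{thm}
{\bf Proof.} Fix a constant $K$ with $3^{-K}\le\theta/4$. By (\ref{gap})
and the bound for $r_j$, there is a constant $C_3$ with the following
property. If $\eps\le\nu^{-C_32^j}$, then every $\eps$-minimizer of $f_g$
lies within $r_jK^{-\gamma/n}$ of $z(g)$. Take the largest $j\ge0$ for
which this inequality holds.

Run the method $K$ times independently on $f_{g_j}$, and mark the
outputs. This search has $T\le KN(\eps)$ with probability at least
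$1-\theta/4$. Theorem \ref{random}(d) gives
$$
\frac\theta2\,2^jm\le KN(\eps)+\frac\theta4\,2^jm .
$$
Since $m\ge cnd$ and $2^j\ge c\ln(1/\eps)/\ln(2d)$, the lower bound
follows.

The upper bound is classical \cite{NY,Nes}. The center of gravity method
on $B$ uses $O(n\ln(1/\eps))$ values and gradients. In the class $F_n$ we
apply it to the Steklov integral $\varphi$ with $D=\frac\eps2B$, which
differs from $f$ by at most $\eps/2$. In the class $S_{n,\kappa}$ one may
also use Nesterov's method, which takes $O(\sqrt\kappa\ln(1/\eps))$
gradients. A value together with a gradient costs $n+1$ queries. $\Box$

\medskip
In Theorem \ref{main} the hard function depends on $\eps$. This alone
does not exclude a method that converges superlinearly on every single
function. We now exclude it for deterministic methods with continuous
queries.

\begin{thm}\label{single}
Let $n\ge1$, and let the class be $F_n$ or $S_{n,\kappa}$ with
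$\kappa\ge\kappa_0$. Let a deterministic method output a point $x_N$
after $N$ answers, $N=0,1,\dots$. Suppose that each of its queries is
continuous on $X$ in the $C^1$ norm. Then the class contains a function
$f$ with Lipschitz gradient, strongly convex on $2B$, whose minimizer
$x_*$ satisfies, for all $N\ge0$,
$$
\min\big(\|x_N-x_*\|,\ f(x_N)-f(x_*)\big)\ge(2d)^{-C(1+N/(nd))}.
$$
\end{thm}
{\bf Proof.} We regard the method as acting on $g\in\K_{\mu/4}$. Put
$$
J=\lceil8m(L+1)/\mu\rceil,\qquad K=(J+1)m,\qquad
2\delta=r_0K^{-\gamma/n},\qquad \rho=a\delta .
$$
Since $K\le\nu^Cn^2$, we have $\rho\ge\nu^{-C}$.

Restrict the method to the functions (\ref{base}), and apply Lemma
\ref{spread}(ii) to its first $m-1$ queries. The answers given by the
lemma determine the queries $\ell_1,\dots,\ell_m$ and the points
$x_0,\dots,x_{m-1}$. Write
$\mathcal Lu=(\ell_1(u),\dots,\ell_m(u))$.

We select functions and centers in $J$ rounds. In round $i$, consider all
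$u\in X$ with $\|u\|_X\le1$ that vanish outside some ball $B(y,\delta)$,
where $y\in\frac12B$ is farther than $2\delta$ from the centers of the
earlier rounds. Their images $\mathcal Lu$ form a bounded set. Choose
among them a basis $\mathcal Lu_{i1},\mathcal Lu_{i2},\dots$ of the span
of this set, with absolute determinant at least half of the supremum.
This is the barycentric spanner of \cite{AK}. By Cramer's rule, each
element of the set has coordinates at most $2$ in absolute value. For
every $u_{is}$ record the center of one such ball. If no center is
available, we record nothing.

At most $Jm$ centers have been recorded. By Lemma \ref{spread}(ii) and
(\ref{r0}), there is a compatible pair $(A,b)\in G_0$ such that
$z_1=z(g^{A,b})$ is farther than $2\delta$ from all the centers and from
$x_0,\dots,x_{m-1}$.

For $h\in\K_{\mu/4}$ define $v$ by (\ref{insert}), with $g=g^{A,b}$ and
$y=z_1$. We have $\|v\|_X\le L+1$, so $v/(L+1)$ was a candidate in every
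round. Thus for each $i$
$$
\mathcal Lv=\sum_s\alpha_{is}\,\mathcal Lu_{is},\qquad
|\alpha_{is}|\le2(L+1),
$$
with coefficients that are affine and $C^1$-continuous in $h$. Put
$$
w=\frac1J\sum_{i,s}\alpha_{is}u_{is},\qquad \Phi_1(h)=g^{A,b}+v-w .
$$
Functions of different rounds have disjoint supports, so
$\|w\|_X\le2m(L+1)/J\le\mu/4$. Moreover, $w$ vanishes on $B(z_1,\delta)$,
and $\mathcal Lw=\mathcal Lv$. Hence $\Phi_1$ is a $C^1$-continuous
affine map of $\K_{\mu/4}$ into itself. The first $m$ answers for
$\Phi_1(h)$ do not depend on $h$, and
$$
z(\Phi_1(h))=z_1+\rho z(h),\qquad
\|x_N-z(\Phi_1(h))\|\ge\rho\quad(N<m).
$$

The rest of the run is a method of the same kind acting on $h$, with the
outputs $(x_{m+N}-z_1)/\rho$. Apply the construction to it to get
$\Phi_2$, and continue. The sets
$\Phi_1\circ\dots\circ\Phi_s(\K_{\mu/4})$ are nonempty, nested and
compact in the $C^1$ norm. For a function $g$ in their intersection,
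$$
\|x_N-z(g)\|\ge\rho^{\lfloor N/m\rfloor+1}\qquad(N\ge0).
$$
It remains to take $f=f_g$ and to use (\ref{gap}). $\Box$

\section{Application to the Steklov integrals}

For a fixed point $x$ and a fixed body $D$, every entry of
\begin{equation}\label{info}
\varphi(x),\quad\varphi'(x),\quad\psi(x),\quad\psi'(x),\quad\psi''(x)
\end{equation}
is a linear functional of $f$. By the divergence theorem, $\psi''$ is an
integral of $\varphi'$ over the boundary of $D$. So all these functionals
are continuous on $X$ in the $C^1$ norm. There are at most $Cn^2$ of
them, and Theorems \ref{main} and \ref{single} give the following.

\begin{cor}\label{newton}
Consider a method on $F_n$ which at each iteration chooses a point and a
convex body, receives the exact data {\rm(\ref{info})}, and has no other
information about $f$.

{\rm(i)} If the method is randomized and reaches the accuracy
$\eps\le(2n)^{-C}$ with probability at least $2/3$ on every $f\in F_n$,
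then in the worst case it makes at least $c\ln(1/\eps)/\ln(2n)$
iterations. If $\psi''$ is left out of {\rm(\ref{info})}, it makes at
least $cn\ln(1/\eps)/\ln(2n)$ iterations.

{\rm(ii)} If the method is deterministic, then for some $f\in F_n$ with
Lipschitz gradient, strongly convex on $2B$, its error after $s$
iterations is at least $(2n)^{-C(s+1)}$ for all $s$.
\end{cor}

\begin{ex}
Consider the Newton iteration
$x_{s+1}=x_s-\psi''(x_s)^{-1}\psi'(x_s)$, in which the body $D_s$ is
chosen deterministically from the earlier data. For the function of
Corollary \ref{newton}(ii), the matrices $\psi''$ over small bodies near
the minimizer are uniformly bounded and uniformly positive definite.
Nevertheless the convergence is not superlinear. No rule for choosing the
bodies, and no damping based on the data {\rm(\ref{info})}, makes it
superlinear on all such functions.
\end{ex}

\begin{ex}
A value $f(x)$ is a linear functional. Hence a randomized method that
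uses exact function values needs at least $cn^2\ln(1/\eps)/\ln(2n)$ of
them on the class $F_n$ when $\eps\le(2n)^{-C}$.
\end{ex}

\begin{rem}
A restriction on $\eps$ in Theorem \ref{main} is necessary. With exact
averaged gradients, the method of \cite{DBW} uses $O(n^{5/4}/\eps)$
queries on $F_n$, which is less than $n^2$ when $\eps\gg n^{-3/4}$. Our
results do not concern nonlinear information, such as exact proximal
points. They also allow superlinear convergence in the number of
iterations if the number of queries per iteration is unbounded.
\end{rem}

\bigskip
\noindent{\bf Summary}

\medskip
At accuracies below a fixed negative power of $2d$, the number of
arbitrary linear functionals needed by randomized methods is found up to
a factor $O(\ln(2d))$. Here $d=n$ for convex Lipschitz functions, and
$d=\min(n,\sqrt\kappa)$ for smooth strongly convex functions with
$\kappa\ge\kappa_0$. No deterministic method that uses only a bounded
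number of Steklov values, gradients and second derivatives per iteration
converges superlinearly on all functions of either class.

\end{document}
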